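# On uniqueness of economic equilibrium and total positivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the equilibrium problem of Naniewicz (2002) has only one solution. The traders have arbitrary fixed budgets, face a separable supply, and share, up to scale, one separable objective built from a convex function $v$ with a bliss point. The function $v$ determines a distribution function $F$. If $F$ has a Pólya frequency density of order $k\ge2$, and there are at most $k$ traders or at most $k$ commodities, then the equilibrium allocation is unique. For real analytic $F$ this condition is also necessary, provided that uniqueness is required for every constant multiple of the risk aversion of $v$. In particular, a common diagonal quadratic objective gives a unique allocation in all dimensions, although corner solutions can make aggregate demand violate the weak axiom.

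**Keywords:** economic equilibrium, variational inequalities, uniqueness, total positivity, Pólya frequency functions.

## 1. Introduction

Let $m$ traders minimize convex objectives $V_j$ over the budget sets $\{x\in\mathbb R^n_+:\langle\pi,x\rangle\le B_j\}$, and let their total demand be required to be a subgradient at $\pi$ of a convex function $\Phi$ on $\mathbb R^n_+$. Naniewicz (2002) proved existence theorems for this problem by reducing it to a variational inequality whose operator need not be monotone. For diagonal quadratic objectives his demands have the form
$$x_{ji}=(D_i-\alpha_jp_i)^+/C_i,$$
where $\alpha_j$ is the multiplier of the budget constraint.

Suppose that $C_i$ and $D_i$ are the same for all traders. Without the positive part, the traders could be merged into one (Gorman, 1953). With it they cannot, because poor traders stay out of markets in which rich traders buy. Can inequality of budgets alone produce several equilibria? More generally, for which common objectives is this impossible?

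The answer depends on one function. Let the objective be a weighted sum of rescaled copies of a strictly convex differentiable function $v$ with minimum at $1$. Let $F(t)$ be the minimizer of $v(\xi)+e^{-t}\xi$ over $\xi\ge0$. Then $F$ is a distribution function. Its density is the risk tolerance $-v'/v''$, expressed as a function of minus the logarithm of marginal utility.

Our objectives are to:

1. Prove that the equilibrium allocation is unique if this density is a Pólya frequency function of order $k\ge2$, $\min(m,n)\le k$, and $\Phi$ is separable;
2. Prove the converse, order by order, when $F$ is real analytic and uniqueness is required for all constant multiples of the risk aversion;
3. Deduce uniqueness in all dimensions for the quadratic, entropic and logarithmic functions $v$, and exhibit a family of functions with a sharp threshold in the dimension;
4. Show that the quadratic result fails if $\Phi$ is not separable, or if the linear parts of the objectives are not proportional.

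Section 2 fixes the setting. Section 3 contains the determinant inequality on which uniqueness rests. Points 1 and 2 are proved in Sections 4 and 5. Sections 6 and 7 treat special objectives, and Section 8 gives the counterexamples.

The question belongs to the study of markets with a fixed distribution of income; see Toda and Walsh (2024) for a survey. Identical preferences alone do not give uniqueness (Kirman and Koch, 1986). The classical sufficient conditions are:

- homothetic preferences (Eisenberg, 1961);
- relative risk aversion below four (Mitjushin and Polterovich, 1978);
- identical preferences with a decreasing density of incomes (Hildenbrand, 1983).

The closest earlier work is that of Freixas and Mas-Colell (1987). They characterized the Engel curves of identical consumers which guarantee the weak axiom in the aggregate for every income distribution. Each such curve lies in a plane through the origin and is convex or concave there.

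All these results yield the weak axiom. Our condition bounds neither risk aversion nor the dimension spanned by an Engel curve, and under it the weak axiom can fail (Example 1). Recent criteria of Geanakoplos and Walsh (2018) and Loi and Matta (2026) allow different impatience, but concern two commodities. The concavity of risk tolerance, which is our condition of order two, was used by Gollier (2001) to study how inequality affects asset prices.

## 2. Statement of the problem

For $\pi=[p_1,\dots,p_n]$ we write $\pi>0$ if all coordinates are positive. A matrix is *totally nonnegative* if all its minors are nonnegative. It is a *P-matrix* if all its principal minors are positive. We use two facts (Gale and Nikaido, 1965; Moré and Rheinboldt, 1973):

- If $A$ is a P-matrix and $z_i(Az)_i\le0$ for all $i$, then $z=0$.
- If a $C^1$ map $G$ on a rectangle has a P-matrix as its Jacobian at every point, then for any $\pi\ne\tilde\pi$ there is $i$ with $(p_i-\tilde p_i)(G_i(\pi)-G_i(\tilde\pi))>0$.

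A *profile* is a strictly convex differentiable function $v:(0,\infty)\to\mathbb R$ with $v'(1)=0$, extended by $v(0)=v(0+)\le+\infty$. A *market with profile $v$* consists of budgets $B_j>0$, a proper convex function $\Phi:\mathbb R^n_+\to\mathbb R\cup\{+\infty\}$, and objectives
$$V_j(x)=\mu_j\sum_{i=1}^n w_ib_i\,v\Big(\frac{x_i}{\mu_jb_i}\Big),\qquad j=1,\dots,m,\tag{1}$$
where $\mu_j,w_i,b_i>0$. The bliss point of trader $j$ is $\mu_jb$. We call $\Phi$ *separable* if $\Phi(\tau)=\sum_i\Phi_i(\tau_i)$. A fixed supply $S>0$ corresponds to $\Phi(\tau)=\langle S,\tau\rangle$.

**Problem (P):** Find $\pi,x_1,\dots,x_m\in\mathbb R^n_+$ such that
$$V_j(x_j)=\min\{V_j(x):x\in\mathbb R^n_+,\ \langle\pi,x\rangle\le B_j\},\qquad j=1,\dots,m,\tag{PM}$$
$$\Big\langle-\sum_jx_j,\ \tau-\pi\Big\rangle+\Phi(\tau)-\Phi(\pi)\ge0\qquad\forall\,\tau\in\mathbb R^n_+.\tag{PE}$$

The system $(x_1,\dots,x_m)$ is the *allocation* of the solution.

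Define
$$F(t)=\operatorname*{argmin}_{\xi\ge0}\,\{v(\xi)+e^{-t}\xi\},\qquad t_*=-\log(-v'(0+))\ge-\infty.$$
Then $F$ is a continuous distribution function. It vanishes for $t\le t_*$. On $(t_*,\infty)$ it is strictly increasing, takes values in $(0,1)$, and satisfies $-v'(F(t))=e^{-t}$.

For $\gamma>0$ let $v_\gamma$ be a profile with $v_\gamma'=\operatorname{sign}(v')\,|v'|^\gamma$. Its risk aversion is $\gamma$ times that of $v$, and its distribution function is $F(t/\gamma)$.

A measurable function $f\ge0$ is a *Pólya frequency function of order $k$*, briefly $PF_k$, if
$$\det[f(s_j-\eta_i)]_{j,i=1}^l\ge0\quad\text{whenever } l\le k,\quad s_1<\dots<s_l,\quad\eta_1<\dots<\eta_l.$$
The $PF_2$ densities are the log-concave ones. The Gaussian density is $PF_k$ for all $k$, and convolution preserves $PF_k$ (Schoenberg, 1951; Karlin, 1968).

Thus, if $F$ has a $PF_k$ density $f$ with $k\ge2$, then $f$ is positive and continuous on $(t_*,\infty)$. If $t_*$ is finite, $f$ has a finite right limit there. We take $f=0$ for $t\le t_*$. This version is a pointwise limit of translates of the original one, so it is still $PF_k$.

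Put $\beta_j=B_j/\mu_j$ and number the traders so that $\beta_1\le\dots\le\beta_m$. For $\pi>0$ put $y_i=\log(p_i/w_i)$. The Kuhn–Tucker conditions show that the unique solution of (PM) is
$$x_{ji}=\mu_jb_iF(t_j-y_i).\tag{2}$$
If $\beta_j\ge\langle\pi,b\rangle$, the trader is *satiated* and $t_j=+\infty$. Otherwise $t_j$ is the unique root of
$$\sum_ip_ib_iF(t_j-y_i)=\beta_j.\tag{3}$$
We call $t_j=-\log\alpha_j$ the *level* of trader $j$. The levels satisfy $t_1\le\dots\le t_m$ and are continuous in $\pi>0$.

If some $p_i=0$, then $x_{ji}=\mu_jb_i$, and (2) applies to the remaining commodities. We write $X(\pi)=\sum_jx_j$.

The bundle of an unsatiated trader determines the prices of all commodities that he buys. Indeed, (2) determines them up to a common factor, and (3) fixes the factor.

Two price vectors are called *comonotone* if
$$(p_i-\tilde p_i)\big(X_i(\pi)-X_i(\tilde\pi)\big)\ge0,\qquad i=1,\dots,n.\tag{4}$$
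For separable $\Phi$, (PE) splits into one inequality for each coordinate. Adding these inequalities for two solutions shows that their prices are comonotone.

Finally, suppose that $\pi>0$, no trader is satiated, and $F$ is $C^1$ near the points $t_j-y_i$. Put
$$E_{ji}=p_ib_iF(t_j-y_i),\qquad T_{ji}=p_ib_if(t_j-y_i),\qquad\omega_j=\sum_iT_{ji},\tag{5}$$
and assume $\omega_j>0$. For variations $dy_i=z_i$ and $dt_j=a_j$, (2) and (3) give
$$\omega_ja_j=((T-E)z)_j,\qquad-p_i\,dX_i=\sum_j\mu_jT_{ji}(z_i-a_j)=((L+N)z)_i,\tag{6}$$
where
$$d_i=\sum_j\mu_jT_{ji},\quad\Theta=\operatorname{diag}(\mu_j/\omega_j),\quad L=\operatorname{diag}(d_i)-T^{\top}\Theta T,\quad N=T^{\top}\Theta E.\tag{7}$$
The matrix $L$ carries the substitution effects and $N$ the income effects.

## 3. A determinant inequality

The resolvent of a totally nonnegative matrix need not be totally nonnegative, but its interlacing minors keep their sign. The proof uses nonintersecting paths in a network with cycles, in the spirit of Fomin (2001). For networks on a cylinder see also Lam and Pylyavskyy (2012).

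**LEMMA 1** *Let $R$ be a square totally nonnegative matrix with spectral radius less than one. If $i_1<j_1<i_2<j_2<\dots<i_r<j_r$, then the minor of $(\mathrm{Id}-R)^{-1}$ with rows $i_1,\dots,i_r$ and columns $j_1,\dots,j_r$ is nonnegative.*

*Proof.* Matrices with all minors positive are dense among the totally nonnegative ones. Each of them is a product of nonnegative upper or lower bidiagonal matrices (Whitney, 1952; Loewner, 1955). By continuity we may assume that $R=R_1\cdots R_q$ is such a product, with $q\ge2$.

Form a directed graph with vertices $(c,u)$, where $c\in\mathbb Z/q\mathbb Z$ is the layer and the height $u$ is an index of $R$. Whenever $(R_c)_{uu'}>0$, draw an edge of this weight from $(c-1,u)$ to $(c,u')$. Identify $(0,u)$ with $u$, and let $W$ be the weight matrix.

The diagonal blocks of $W^q$ are cyclic rearrangements of the product $R_1\cdots R_q$, and the other blocks vanish. Hence $W$ has spectral radius less than one, and all principal minors of $\mathrm{Id}-W$ are positive. The block of $(\mathrm{Id}-W)^{-1}$ belonging to layer $0$ is $(\mathrm{Id}-R)^{-1}$.

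Let $\mathcal M$ be the minor in question. Add edges $j_s\to i_s$ with indeterminate weights $\lambda_s$. By the determinant lemma, the coefficient of $\lambda_1\cdots\lambda_r$ in
$$\det\Big(\mathrm{Id}-W-\sum_s\lambda_se_{j_s}e_{i_s}^{\top}\Big)$$
is $(-1)^r\det(\mathrm{Id}-W)\,\mathcal M$. Computing the same coefficient from the cycle expansion of the determinant gives
$$\det(\mathrm{Id}-W)\,\mathcal M=\sum_{\mathcal P}\operatorname{sign}(\sigma)\,\operatorname{wt}(\mathcal P)\,\det(\mathrm{Id}-W)_{\mathcal P^c}.\tag{8}$$
Here $\mathcal P$ runs over systems of vertex-disjoint simple paths from $i_s$ to $j_{\sigma(s)}$, with $\sigma$ a permutation. The last factor is the principal minor on the unused vertices.

We claim that only the identity permutation occurs. Otherwise let $s$ be the least index moved by $\sigma$. The path from $i_s$ starts below $j_s$ and ends above it. The path ending at $j_s$ starts above $j_s$.

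Consider the successive visits of these two paths to layer $0$. The first path contains a full turn from a height $\le j_s$ to a height $>j_s$. The second contains a full turn from a height $>j_s$ to a height $\le j_s$. Compare these two turns layer by layer. Each factor is upper or lower bidiagonal, so the difference of the heights changes by at most one at each step. The difference changes sign, so it vanishes in some layer. This contradicts disjointness.

Thus every term of (8) is nonnegative. ■

**PROPOSITION 1** *Let $E,T$ be $m\times n$ matrices with rows $E_j,T_j$. Let $Q$ be the $2m\times n$ matrix with consecutive rows*
$$E_1,\ T_1,\ E_2-E_1,\ T_2,\ \dots,\ E_m-E_{m-1},\ T_m.$$
*Assume that, after a permutation of the columns, all minors of $Q$ of order at most $m$ are nonnegative. Let $\mu_j>0$, $\omega_j>0$ and $\omega_j\ge\sum_iT_{ji}$, and define $L,N$ by (7). Then:*

*(i) Every principal minor of $L+\lambda N$ is a polynomial in $\lambda$ with nonnegative coefficients.*

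*(ii) If in addition $\omega_j=\sum_iT_{ji}$ for all $j$, $T_m>0$ and $E\neq0$, then $L+N$ is a P-matrix.*

*Proof.* (i) Permuting the columns of $E$ and $T$ only permutes the principal minors, so we assume that this has been done. Deleting columns preserves the hypotheses and produces the principal submatrices. It therefore suffices to treat the full determinant.

For $\varepsilon>0$ put $\Gamma=\operatorname{diag}(d_i+\varepsilon)$ and $L_\varepsilon=L+\varepsilon\,\mathrm{Id}$. Let $P$ be the $n\times2m$ matrix whose odd columns vanish and whose even columns form $\Gamma^{-1}T^{\top}\Theta$. Then
$$PQ=\Gamma^{-1}T^{\top}\Theta T,\qquad L_\varepsilon=\Gamma(\mathrm{Id}-PQ).$$
The matrix $PQ$ is nonnegative, with row sums at most $d_i/(d_i+\varepsilon)<1$. Hence $\det L_\varepsilon>0$, and $R=QP$ has spectral radius less than one.

The minors of $R$ of order at most $m$ are nonnegative by the Cauchy–Binet formula. Larger minors contain a zero column. Thus $R$ is totally nonnegative.

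The matrix $L_\varepsilon^{-1}T^{\top}\Theta$ consists of the even columns of $(\mathrm{Id}-PQ)^{-1}P$, and
$$Q(\mathrm{Id}-PQ)^{-1}P=(\mathrm{Id}-R)^{-1}-\mathrm{Id}.$$
The rows of $E$ are the partial sums of the odd rows of $Q$. Consequently $EL_\varepsilon^{-1}T^{\top}\Theta=\Sigma G$, where $\Sigma$ is the lower triangular $m\times m$ matrix of ones and
$$G_{ij}=\big((\mathrm{Id}-R)^{-1}\big)_{2i-1,\,2j}.$$
It follows that
$$\det(L_\varepsilon+\lambda N)=\det L_\varepsilon\,\det(\mathrm{Id}+\lambda\Sigma G)=\det L_\varepsilon\sum_{|I|=|J|}\lambda^{|I|}\det\Sigma_{J,I}\,\det G_{I,J}.$$
For $I=\{i_1<\dots<i_r\}$ and $J=\{j_1<\dots<j_r\}$, the minor $\det\Sigma_{J,I}$ equals $1$ if $i_1\le j_1<i_2\le j_2<\dots<i_r\le j_r$, and $0$ otherwise. In the first case
$$2i_1-1<2j_1<2i_2-1<2j_2<\dots,$$
so $\det G_{I,J}\ge0$ by Lemma 1. Now let $\varepsilon\to0$.

(ii) Here $L$ is symmetric, with zero row sums and negative off-diagonal entries. Its proper principal minors are therefore positive, and its adjugate is $c\,\mathbf 1\mathbf 1^{\top}$ with $c>0$. The coefficient of $\lambda$ in $\det(L+\lambda N)$ is
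$$c\,\mathbf 1^{\top}N\mathbf 1=c\sum_{j,i}\mu_jE_{ji}>0.$$
Together with (i), this proves the assertion. ■

**LEMMA 2** *Let $F$ have a $PF_k$ density, let $\min(m,n)\le k$, and let $t_1\le\dots\le t_m$ be finite. Then the matrices $E,T$ in (5) satisfy the hypothesis on $Q$, with the columns ordered by increasing $y_i$.*

*Proof.* Put $\varphi(s)=[p_ib_if(s-y_i)]_i$, $t_0=-\infty$ and $E_0=0$. The rows of $Q$ are
$$E_j-E_{j-1}=\int_{t_{j-1}}^{t_j}\varphi(s)\,ds\qquad\text{and}\qquad T_j=\varphi(t_j).$$
By multilinearity, a minor of order $l\le\min(m,n)$ is an integral of minors with rows $\varphi(s_1),\dots,\varphi(s_l)$, where $s_1\le\dots\le s_l$. These minors are nonnegative. ■

## 4. Uniqueness

Throughout this section $F$ has a $PF_k$ density, $k\ge2$, and $\min(m,n)\le k$. Demand need not be differentiable where a trader enters a market or becomes satiated. We first obtain a weak inequality by smoothing, and then examine the case of equality.

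**PROPOSITION 2** *For any distinct $\pi,\tilde\pi>0$ there is $i$ such that $p_i\ne\tilde p_i$ and*
$$(p_i-\tilde p_i)\big(X_i(\pi)-X_i(\tilde\pi)\big)\le0.$$

*Proof.* Let $F_\varepsilon$ be the convolution of $F$ with the centered Gaussian density of variance $\varepsilon$. It is smooth, has a positive $PF_k$ density, and tends to $F$ uniformly. Define finite levels $t_j^\varepsilon$ by
$$\sum_ip_ib_iF_\varepsilon(t_j^\varepsilon-y_i)+\varepsilon\exp t_j^\varepsilon=\beta_j,$$
and put $X_i^\varepsilon=\sum_j\mu_jb_iF_\varepsilon(t_j^\varepsilon-y_i)$.

These levels are smooth in $\pi$ and nondecreasing in $j$. Formula (6) holds for $X^\varepsilon$ with
$$\omega_j=\sum_iT_{ji}+\varepsilon\exp t_j^\varepsilon.$$
By Lemma 2 and Proposition 1(i), all principal minors of $-\nabla X^\varepsilon$ are nonnegative. So the Jacobian of $\varepsilon\pi-X^\varepsilon(\pi)$ is a P-matrix. Hence for some $i$
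$$(p_i-\tilde p_i)\big(X_i^\varepsilon(\pi)-X_i^\varepsilon(\tilde\pi)\big)<\varepsilon(p_i-\tilde p_i)^2,$$
and necessarily $p_i\ne\tilde p_i$.

The sum $\sum_ip_ib_iF(t-y_i)$ is less than $\beta_j$ for $t<t_j$ and greater than $\beta_j$ for $t>t_j$. Thus $t_j^\varepsilon\to t_j$, also when $t_j=+\infty$, and $X^\varepsilon\to X$ pointwise. Let $\varepsilon\to0$ along a sequence with a fixed index $i$. ■

**LEMMA 3** *Let $\pi^\nu\to\pi>0$. Assume that each $\pi^\nu$ is comonotone with $\pi$ and has the same set of satiated traders as $\pi$. Then the allocations at $\pi^\nu$ and $\pi$ coincide for all large $\nu$.*

*Proof.* Suppose that, along a subsequence, they differ for every $\nu$. Delete the satiated traders, whose bundles are constant. Pass to a further subsequence on which the order of the numbers $y_i^\nu$ and the set of pairs $(j,i)$ with $x_{ji}^\nu>0$ are constant. Delete the commodities not bought at $\pi^\nu$. By continuity they are not bought at $\pi$ either. We keep the letters $m,n$ for what remains. Trader $m$ now buys every commodity at $\pi^\nu$.

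The numbers $\varepsilon_\nu=|t^\nu-t|+|y^\nu-y|$ are positive and tend to zero. We may assume that
$$(t^\nu-t,\ y^\nu-y)/\varepsilon_\nu\to(a,z)\ne0.$$
Define $E$ by (5), and put
$$T_{ji}=\lim_\nu p_i^\nu b_if(t_j^\nu-y_i^\nu),\qquad\omega_j=\sum_iT_{ji}.$$
The limits exist because $t_j^\nu-y_i^\nu$ stays on one side of $t_*$. For the same reason
$$p_ib_i\big(F(t_j^\nu-y_i^\nu)-F(t_j-y_i)\big)/\varepsilon_\nu\to T_{ji}(a_j-z_i).$$
Every trader buys something at $\pi$, so $\omega_j>0$. Passing to the limit in the difference quotients of (3) and (4) gives
$$\omega_ja_j=((T-E)z)_j,\qquad z_i\,((L+N)z)_i\le0.\tag{9}$$
The pair $E,T$ is a limit of pairs covered by Lemma 2, so it satisfies the hypothesis on $Q$.

Let $I=\{i:T_{mi}>0\}$. If $i\notin I$, then $t_m-y_i=t_*$ and $f(t_*+)=0$. In that case $T_{ji}=E_{ji}=0$ for all $j$. The rows and columns of $L+N$ outside $I$ therefore vanish. The remaining block is a P-matrix by Proposition 1(ii). Hence (9) gives $z_i=0$ for $i\in I$, and then $a=0$.

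For $i\notin I$ we have $X_i(\pi^\nu)>0=X_i(\pi)$, so $y_i^\nu\ge y_i$ by (4). We also have $t_m^\nu-y_i^\nu>t_*=t_m-y_i$. Thus $0\le z_i\le a_m=0$. We conclude that $(a,z)=0$, a contradiction. ■

The connectedness argument in the next proof is the usual regularization argument for $P_0$-functions; compare Ravindran and Gowda (2000).

**PROPOSITION 3** *Comonotone price vectors $\pi,\tilde\pi\in\mathbb R^n_+$ give the same allocation.*

*Proof.* We begin with a reduction to positive prices. If $p_i>0$, then $X_i(\pi)$ attains its largest possible value $b_i\sum_j\mu_j$ only when all traders are satiated.

Suppose that all traders are satiated at $\tilde\pi$, but not at $\pi$. Then $X_i(\pi)<X_i(\tilde\pi)$ whenever $p_i>0$, so (4) gives $\pi\le\tilde\pi$. All bliss points are then affordable at $\pi$, a contradiction. By symmetry, it remains to treat the case where some trader is unsatiated at each vector. In that case (4) forces $\pi$ and $\tilde\pi$ to have the same zero coordinates. Deleting them, we may assume $\pi,\tilde\pi>0$.

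Let $K$ be the rectangle with opposite vertices $\pi$ and $\tilde\pi$. Put $S=X(\pi)$, and let $Z$ be the compact set of all $\rho\in K$ satisfying
$$\langle S-X(\rho),\ \tau-\rho\rangle\ge0\qquad\forall\,\tau\in K.\tag{10}$$
By (4), $Z$ contains $\pi$ and $\tilde\pi$. Since (10) splits into coordinates, any two points of $Z$ are comonotone.

We show that $Z$ is connected. Suppose that it is the union of disjoint nonempty compact sets $Z_0,Z_1$. Choose $\rho_0\in Z_0$ and $\rho_1\in Z_1$, and put $\rho_\lambda=(1-\lambda)\rho_0+\lambda\rho_1$. In (10) replace $S-X(\rho)$ by
$$S-X(\rho)+\varepsilon(\rho-\rho_\lambda),\qquad\varepsilon>0.$$
The new problem has a solution by Brouwer's theorem. Any two solutions $\rho,\tilde\rho$ satisfy
$$(\rho_i-\tilde\rho_i)\big(X_i(\rho)-X_i(\tilde\rho)\big)\ge\varepsilon(\rho_i-\tilde\rho_i)^2\quad\text{for all }i,$$
so they coincide by Proposition 2.

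By compactness the solution is continuous in $\lambda\in[0,1]$, and it runs from $\rho_0$ to $\rho_1$. For some $\lambda$ it is equidistant from $Z_0$ and $Z_1$. Letting $\varepsilon\to0$, we obtain a point of $Z$ equidistant from $Z_0$ and $Z_1$, which is impossible.

Now choose a point of $Z$ with the largest number of unsatiated traders. Let $Z^*$ be the set of points of $Z$ having the same allocation as this point. It is closed, and the same traders are unsatiated at all its points. Being unsatiated is an open condition. By maximality, all points of $Z$ near $Z^*$ have that same set of unsatiated traders. Lemma 3 shows that $Z^*$ is open in $Z$. Hence $Z^*=Z$. ■

Since the prices of two solutions are comonotone, we have proved the first main result.

**THEOREM 1** *Let $v$ be a profile whose distribution function has a $PF_k$ density, $k\ge2$. Consider a market with profile $v_\gamma$, where $\gamma>0$ is arbitrary, with $\min(m,n)\le k$ and with separable $\Phi$. Then all solutions of (P) have the same allocation. They also have the same price for every commodity bought by an unsatiated trader.*

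The parameter $\gamma$ causes no difficulty, because a change of scale preserves $PF_k$. The restriction on prices is needed: if the supply equals the sum of the bliss points, then every sufficiently small $\pi$ is an equilibrium price.

## 5. Necessity of total positivity

**LEMMA 4** *Let each objective have the form (1), with $v,w,b$ now allowed to depend on $j$. Suppose that at $\pi^0>0$ some unsatiated trader buys every commodity, $X$ is $C^1$ near $\pi^0$, and $\det(-\nabla X(\pi^0))<0$. Then (P) with the fixed supply $S=X(\pi^0)$ has two solutions with different allocations.*

*Proof.* Choose $C>\max_ip_i^0$ with $\sum_jB_j/C<\min_iS_i$. Then $X_i<S_i$ whenever $p_i=C$.

On $(0,C]^n$ the left side of (3) tends to zero uniformly as $t_j\to-\infty$. The levels are therefore bounded below there. By (2), as $p_i\to0$, the demand $X_i$ tends uniformly to the sum of the bliss quantities, which exceeds $S_i$. So there is $c\in(0,\min_ip_i^0)$ such that $X_i>S_i$ on the face $p_i=c$ of $[c,C]^n$, for every $i$.

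On this cube $S-X$ is linearly homotopic to $\pi-\pi^0$ without zeros on the boundary, so it has degree $1$. The zero $\pi^0$ has index $-1$, hence there is another zero. Its allocation is different, since the bundle of the given trader determines all prices. ■

For $s,\eta\in\mathbb R^l$ write
$$\Delta_l(s,\eta)=\det[F(s_j-\eta_i)],\qquad\delta_l(s,\eta)=\det[f(s_j-\eta_i)],\qquad f=F'.$$

**PROPOSITION 4** *Suppose that all $s_j-\eta_i>t_*$, that $F$ is $C^1$ near these points, and that $\Delta_l(s,\eta)\,\delta_l(s,\eta)<0$. Then, for every sufficiently large $\gamma$, there is a market with profile $v_\gamma$, with $l$ traders having identical objectives, $l$ commodities and a fixed supply, which has two equilibrium allocations.*

*Proof.* Take
$$\mu_j=b_i=1,\qquad w_i=e^{-\gamma\eta_i},\qquad B_j=\sum_iF(s_j-\eta_i),\qquad\pi^0=\mathbf 1.$$
The levels at $\pi^0$ are $t_j=\gamma s_j$. No trader is satiated, and each buys every commodity. In (5) we have
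$$E=[F(s_j-\eta_i)],\qquad T=\gamma^{-1}[f(s_j-\eta_i)].$$
The numbers $\omega_j$ are positive, because $\delta_l\ne0$.

By (7), $L$ is proportional to $1/\gamma$, while $N$ does not depend on $\gamma$. Moreover, $\det N$ is a positive multiple of $\Delta_l\delta_l$. Thus $\det(L+N)<0$ for large $\gamma$, and Lemma 4 applies. ■

Uniqueness therefore forces $\Delta_l$ and $\delta_l$ never to have opposite signs. It remains to show that they cannot change sign together.

**PROPOSITION 5** *Let $F$ be real analytic on $\mathbb R$. If $\Delta_l\delta_l\ge0$ everywhere for all $l\le k$, then $f$ is $PF_k$.*

*Proof.* Let $\mathcal W$ denote the Wronskian, and put
$$H_l=\mathcal W(F,F',\dots,F^{(l-1)}),\qquad h_l=\mathcal W(F',\dots,F^{(l)}),\qquad h_0=1.$$
Divide $\Delta_l$ and $\delta_l$ by the Vandermonde determinants of $s$ and $\eta$. Let all $s_j\to t$ and all $\eta_i\to0$. The limits are $H_l(t)$ and $h_l(t)$, multiplied by the same nonzero constant. Hence
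$$H_lh_l\ge0,\qquad l\le k.\tag{11}$$

For a list of functions $\mathbf g$, Jacobi's identity reads
$$\mathcal W\big(\mathcal W(\mathbf g,\varphi),\mathcal W(\mathbf g,\psi)\big)=\mathcal W(\mathbf g)\,\mathcal W(\mathbf g,\varphi,\psi).$$
Use it with $\psi=F^{(l)}$, first for $\mathbf g=(F',\dots,F^{(l-1)})$ and $\varphi=F$, and then for $\mathbf g=(F,\dots,F^{(l-1)})$ and $\varphi=1$. This gives
$$h_{l-1}H_{l+1}=H_lh_l'-H_l'h_l,\qquad H_lh_{l+1}=h_lH_{l+1}'-h_l'H_{l+1}.\tag{12}$$

No $h_l$ vanishes identically. Otherwise the analytic function $f$ would solve a linear differential equation with constant coefficients, and no nonzero solution of such an equation is integrable on $\mathbb R$.

We prove by induction that $H_l$ and $h_{l-1}$ have no zeros for $l\le k$. For $l=1$, note that the analytic function $F$ cannot vanish on a half-line, so $F>0$. Assume the claim for some $l<k$.

Suppose that $h_l$ has a zero of order $d\ge1$. By (11), $d$ is even. The first identity in (12) shows that $H_{l+1}$ has order $d-1$ at this point. The second then shows that $h_{l+1}$ has order $2d-2$. Their product has odd order $3d-3$, contrary to (11). So $h_l$ has no zeros.

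The second identity also shows that $H_{l+1}\not\equiv0$. If $H_{l+1}$ had a zero of order $d\ge1$, then $h_{l+1}$ would have order $d-1$ there. The product would have odd order $2d-1$, again contrary to (11). This completes the induction.

We now use a theorem of Pólya (1922): if none of the Wronskians $\mathcal W(g_1,\dots,g_r)$, $r\le l$, has a zero on an interval, then $\det[g_i(s_j)]\ne0$ for distinct points $s_1,\dots,s_l$ of that interval.

Applied to $F,F',\dots$, it gives
$$\det[F^{(i-1)}(s_j-\eta)]_{i,j=1}^r\ne0$$
for $r\le k$, distinct $s_j$, and every real $\eta$. Up to sign these are the Wronskians of the functions $\eta\mapsto F(s_j-\eta)$. A second application shows that $\Delta_l\ne0$ for $l\le k$ whenever both lists of nodes are strictly increasing.

The set of such pairs of lists is connected. For $s_j=\eta_j=jC$ and $C\to\infty$, we have $\Delta_l\to F(0)^l>0$. Thus $\Delta_l>0$ on the whole set, and the hypothesis gives $\delta_l\ge0$. ■

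Theorem 1 and Propositions 4 and 5 combine into the following characterization.

**THEOREM 2** *Let $v$ be a profile whose distribution function $F$ is real analytic on $\mathbb R$, and let $k\ge2$. The following conditions are equivalent:*

*(a) $F'$ is a Pólya frequency function of order $k$.*

*(b) For every $\gamma>0$, each market with profile $v_\gamma$, separable $\Phi$ and $\min(m,n)\le k$ has at most one equilibrium allocation.*

*(c) The same holds for the markets with $m=n\le k$, identical objectives and a fixed supply.*

## 6. Special cases

Suppose that $v$ is $C^3$ with $v''>0$ on $(0,1)$, and let $\mathcal T=-v'/v''$ be the risk tolerance. For $t>t_*$ we have $f(t)=\mathcal T(F(t))$, and so $(\log f)'(t)=\mathcal T'(F(t))$. Hence $f$ is $PF_2$ exactly when $\mathcal T$ is concave on $(0,1)$.

Three familiar objectives give three classical densities which are $PF_k$ for every $k$ (Schoenberg, 1951; Karlin, 1968):

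| $v(\xi)$ | $F(t)$ | Density |
|---|---|---|
| $\frac12\xi^2-\xi$ | $(1-e^{-t})^+$ | one-sided exponential |
| $\xi\log\xi-\xi$ | $\exp(-e^{-t})$ | Gumbel |
| $\xi-\log\xi$ | $(1+e^{-t})^{-1}$ | logistic |

**COROLLARY 1** *Let $\Phi$ be separable. For the three profiles in the table, and for all their transforms $v_\gamma$, there is at most one equilibrium allocation, whatever $m$ and $n$ are. For a $C^3$ profile with $v''>0$ and concave risk tolerance on $(0,1)$, the same holds if $\min(m,n)\le2$.*

The next family shows that every order $k\ge2$ is the exact threshold for some profile.

**COROLLARY 2** *Let $r\ge1$ and $v(\xi)=\frac r{r+1}\xi^{1+1/r}-\xi$. Consider markets with profile $v_\gamma$ and separable $\Phi$.*

*(i) If $r$ is an integer, or if $\min(m,n)\le\lceil r\rceil$, there is at most one equilibrium allocation for every $\gamma>0$.*

*(ii) If $r$ is not an integer, then for every sufficiently large $\gamma$ there is such a market with $m=n=\lceil r\rceil+1$ and two equilibrium allocations.*

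*Proof.* Here $F(t)=((1-e^{-t})^+)^r$. For $s>\eta$,
$$f(s-\eta)=re^{\eta}e^{-rs}(e^s-e^\eta)^{r-1},$$
and $f(s-\eta)=0$ otherwise. The truncated power kernel $(u-u')_+^{\,r-1}$ has nonnegative minors up to order $k$ if $r$ is an integer or $r-1\ge k-2$ (Karlin, 1964). So (i) follows from Theorem 1.

For (ii) let $l=\lceil r\rceil+1$. Take distinct $s_j$ and distinct $\eta_i$, and shift all $s_j$ by a constant tending to $+\infty$. Put $u_j=e^{-s_j}$ and $q_i=e^{\eta_i}$. For $\kappa=r$ and $\kappa=r-1$, the binomial series and the Cauchy–Binet formula give
$$\det[(1-u_jq_i)^\kappa]=(1+o(1))\prod_{c=0}^{l-1}(-1)^c\binom\kappa c\ \prod_{i<j}(u_j-u_i)(q_j-q_i).$$
Since $\binom{r-1}c=\frac{r-c}r\binom rc$, the product $\Delta_l\delta_l$ eventually has the sign of $\prod_{c=0}^{l-1}(r-c)$. Exactly one factor is negative, so Proposition 4 applies. ■

Proposition 1 also covers smooth objectives without a bliss point, whose summands need not be copies of one function.

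**COROLLARY 3** *Let all traders have the objective $\sum_iv_i(x_i)$, where $v_i\in C^2(0,\infty)$, $v_i''>0$, and $-v_i'$ maps $(0,\infty)$ onto itself. Let $x(\pi,B)$ be the demand with budget $B$. Assume that for each $\pi>0$ the commodities can be ordered so that all matrices*
$$[\partial_Bx_i(\pi,\beta_j)]_{j,i},\qquad0<\beta_1<\beta_2<\dots,$$
*are totally nonnegative. Then, for separable $\Phi$, problem (P) has at most one solution.*

*Proof.* Every solution has $\pi>0$, since otherwise (PM) has no minimizer. Write $x_{ji}=F_i(t_j-\log p_i)$, where $-v_i'(F_i(t))=e^{-t}$. Then (6) holds with $\mu_j=1$ and
$$T_{ji}=\omega_jp_i\,\partial_Bx_i(\pi,B_j)>0,\qquad E_{ji}=\int_0^{B_j}p_i\,\partial_Bx_i(\pi,B)\,dB.$$
The argument of Lemma 2 verifies the hypothesis on $Q$. By Proposition 1(ii), $-\nabla X$ is a P-matrix at every $\pi>0$. Hence no two distinct positive price vectors are comonotone. ■

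## 7. Quadratic functions

We return to the objectives
$$V_j(x)=\tfrac12\langle C_jx,x\rangle-\langle D_j,x\rangle$$
considered in Sections 7 and 8 of Naniewicz (2002).

**THEOREM 3** *Let $C_j=c_jC$ and $D_j=c_j'D$, where $C$ is a positive definite diagonal matrix, $D>0$, and $c_j,c_j'>0$. For arbitrary budgets $B_j>0$ and separable $\Phi$, problem (P) has at most one equilibrium allocation. For a fixed supply $S>0$ it has exactly one. If no trader is satiated in this allocation, the equilibrium price is unique as well.*

*Proof.* The function $V_j/c_j'$ has the form (1) with
$$v(\xi)=\tfrac12\xi^2-\xi,\qquad\mu_j=c_j'/c_j,\qquad w=D,\qquad b=C^{-1}D.$$
So Corollary 1 applies. Existence for a fixed supply is contained in Theorem 5 of Naniewicz (2002).

With a fixed supply $S>0$ every commodity is bought. Indeed, a commodity in excess supply has price zero, and a commodity with price zero is demanded. The last assertion now follows from Theorem 1. ■

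## 8. Examples

In both examples $C_j=\mathrm{Id}$. Each trader thus chooses the affordable nonnegative bundle nearest to $D_j$, namely $x_{ji}=(D_{ji}-\alpha_jp_i)^+$.

**EXAMPLE 1** (*The weak axiom fails, and separability of $\Phi$ is needed.*) Let all traders have $D_j=[41,31,2]$. Thirty traders have budget $8$, and one has budget $71$.

At $\pi=[1,1,1]$ each poor trader has $\alpha=33$ and buys $[8,0,0]$. The rich trader has $\alpha=1$ and buys $[40,30,1]$. Thus $X(\pi)=[280,30,1]$.

Take $z=[1,-10,20]$, so that $\langle z,X(\pi)\rangle=0$, and put $\pi_\varepsilon=\pi+\varepsilon z$. Near $\pi$, a poor trader buys $8/p_1$ units of the first commodity only. The rich trader has
$$\alpha=(\langle\pi_\varepsilon,D\rangle-71)/|\pi_\varepsilon|^2,$$
whose derivative at $\varepsilon=0$ is $-251/3$. Therefore
$$\frac d{d\varepsilon}\langle z,X(\pi_\varepsilon)\rangle\Big|_{\varepsilon=0}=-240+11\cdot\frac{251}3-501=\frac{538}3>0.$$
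For small $\varepsilon>0$ it follows that
$$\langle\pi_\varepsilon,X(\pi)\rangle=\langle\pi_\varepsilon,X(\pi_\varepsilon)\rangle=311,\qquad\langle\pi,X(\pi_\varepsilon)\rangle<\langle\pi,X(\pi)\rangle=311.$$
This violates the weak axiom, so no single consumer generates $X$. It also shows that both $\pi$ and $\pi_\varepsilon$ solve (P), with different allocations, for the nonseparable function
$$\Phi(\tau)=\max\{\langle X(\pi),\tau\rangle,\ \langle X(\pi_\varepsilon),\tau\rangle\}.$$

**EXAMPLE 2** (*Proportionality of the $D_j$ is needed.*) Let
$$D_1=[61,31,\tfrac12],\qquad D_2=[31,61,31],\qquad D_3=[\tfrac12,31,61].$$
Let the budgets be $90,120,90$ and the supply $S=[90,120,90]$.

At $\pi^0=[1,1,1]$ all multipliers equal $1$. The bundles are $[60,30,0]$, $[30,60,30]$ and $[0,30,60]$, so the markets clear. The computation (6) applies with $\mu_j=1$, with the bundles as the rows of $E$, and gives
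$$T=\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix},\qquad-\nabla X(\pi^0)=\frac16\begin{bmatrix}247&205&58\\235&310&235\\58&205&247\end{bmatrix}.$$
The last determinant equals $-1575$. By Lemma 4 there is a second equilibrium allocation. Here the corner solutions give $\det T=-1$, so total nonnegativity fails for every ordering of the traders and commodities in which $\det E>0$.

## References

EISENBERG, E. (1961) Aggregation of utility functions. *Management Sci.* **7**, 337–350.

FOMIN, S. (2001) Loop-erased walks and total positivity. *Trans. Amer. Math. Soc.* **353**, 3563–3583.

FREIXAS, X. and MAS-COLELL, A. (1987) Engel curves leading to the weak axiom in the aggregate. *Econometrica* **55**, 515–531.

GALE, D. and NIKAIDO, H. (1965) The Jacobian matrix and global univalence of mappings. *Math. Ann.* **159**, 81–93.

GEANAKOPLOS, J. and WALSH, K.J. (2018) Uniqueness and stability of equilibrium in economies with two goods. *J. Econom. Theory* **174**, 261–272.

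GOLLIER, C. (2001) Wealth inequality and asset pricing. *Rev. Econom. Stud.* **68**, 181–203.

GORMAN, W.M. (1953) Community preference fields. *Econometrica* **21**, 63–80.

HILDENBRAND, W. (1983) On the "law of demand". *Econometrica* **51**, 997–1019.

KARLIN, S. (1964) Total positivity, absorption probabilities and applications. *Trans. Amer. Math. Soc.* **111**, 33–107.

KARLIN, S. (1968) *Total Positivity*, vol. I. Stanford University Press.

KIRMAN, A.P. and KOCH, K.J. (1986) Market excess demand in exchange economies with identical preferences and collinear endowments. *Rev. Econom. Stud.* **53**, 457–463.

LAM, T. and PYLYAVSKYY, P. (2012) Total positivity in loop groups, I: Whirls and curls. *Adv. Math.* **230**, 1222–1271.

LOEWNER, C. (1955) On totally positive matrices. *Math. Z.* **63**, 338–340.

LOI, A. and MATTA, S. (2026) Sorting and global uniqueness in two-good HARA economies with many patience types. arXiv:2606.11377.

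MITJUSHIN, L.G. and POLTEROVICH, V.M. (1978) Criteria for monotonicity of demand functions. *Ekonomika i Matematicheskie Metody* **14**, 122–128 (in Russian).

MORÉ, J. and RHEINBOLDT, W. (1973) On P- and S-functions and related classes of n-dimensional nonlinear mappings. *Linear Algebra Appl.* **6**, 45–68.

NANIEWICZ, Z. (2002) On some optimization problem related to economic equilibrium. *Control and Cybernetics* **31**, No. 1.

PÓLYA, G. (1922) On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Trans. Amer. Math. Soc.* **24**, 312–324.

RAVINDRAN, G. and GOWDA, M.S. (2000) Regularization of $P_0$-functions in box variational inequality problems. *SIAM J. Optim.* **11**, 748–760.

SCHOENBERG, I.J. (1951) On Pólya frequency functions. I. *J. Analyse Math.* **1**, 331–374.

TODA, A.A. and WALSH, K.J. (2024) Recent advances on uniqueness of competitive equilibrium. arXiv:2402.00998.

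WHITNEY, A.M. (1952) A reduction theorem for totally positive matrices. *J. Analyse Math.* **2**, 88–92.
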